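# The Gap to Capacity of Linear Precoding for Amplitude-Constrained MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Gaussian channel with $n$ transmit antennas, $r\le n$ receive antennas and per-antenna amplitude constraints is considered. The gap between the capacity and the rate of the best linear precoder is studied in the worst case over channel matrices. For any number of independent streams, this gap is shown to be $\frac r2\log\min\{n/r,\ r/\log(er)\}+O(r)$. For $k\ge r$ streams with an arbitrary joint distribution, it is determined up to $O(r)$ if $k\ge r^2$ or $\log n\le\sqrt r$, and up to $O(r\log\log r)$ otherwise. In particular, a gap of $O(r)$ for all channel matrices requires a number of streams proportional to $n$ when $n$ is polynomial in $r$. When $n$ is unrestricted, $\exp(\Theta(\sqrt r))$ streams are necessary and sufficient.

## I. Introduction

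Under an average power constraint, a multiple-input multiple-output (MIMO) channel with $r$ receive antennas is used optimally by sending $r$ independent streams through a linear precoder [2]. Much less is known about transmitters that must obey *amplitude constraints*. Smith [3] showed that the optimal scalar input is discrete, and close capacity bounds for identity channel matrices are given in [4].

Dytso, Goldenbaum, Shamai and Poor [1] treated general channel matrices. For diagonal matrices, they showed that independent pulse-amplitude modulation inputs are within $1.64$ bits per antenna of the capacity. For arbitrary matrices, they proposed independent uniform streams with singular value decomposition (SVD) precoding. Favano et al. [5] later gave an upper bound that is tight at high amplitudes for invertible matrices. Li et al. [6] treated optical channels with more transmit than receive antennas through the geometry of zonotopes, and Haghighatshoar et al. [7] studied amplitude-limited signaling in a fixed Fourier subspace.

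In this work, we ask how far the constructions of [1] can be improved by choosing a better precoder, better stream distributions, or more streams. We are not aware of an earlier converse for this channel that covers all linear precoders.

### A. Contributions and Paper Outline

Section II states the problem, and Section III relates capacity to volume. Section IV treats independent streams. Theorem 3 shows that their worst-case gap is
$$\frac r2\log\min\Big\{\frac nr,\frac r{\log(er)}\Big\}+O(r).$$
Thus no choice of precoder extends the constant gap per antenna in [1, Th. 9] to arbitrary matrices.

Section V treats $k\ge r$ jointly distributed streams. With $\ell=\min\{\log(en/k),r\}$, Theorem 6 shows that for $k\ge\ell^2$ the worst-case gap is
$$\frac r2\log\Big(1+\frac{\ell\,\log^2(er/\ell)}{\log^2(ek)}\Big)+O(r).$$
In both theorems, i.i.d. Gaussian channel matrices attain the stated gap. Theorem 7 settles the further case of $k=r$ and unrestricted $n$, using a recent mean width estimate [20], [21]. Section VI concludes the paper.

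The converse in Section V adapts the Bourgain–Milman proof [9] of Pisier's inequality [8] to a finite random sample. The threshold $\exp(\sqrt r)$ appears in Bourgain's example [10] for that inequality, and a version of the example with Chebyshev polynomials is noted in [11]. Our achievability proof, which must handle every channel matrix, combines such polynomials with Barthe's transport argument [12] and with width estimates of Carl–Pajor type [18].

### B. Notation

Logarithms are natural. We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant, and the constants in $O(\cdot)$ are absolute. The Euclidean norm is $|\cdot|$, its unit ball is $B_2$, and $B_\infty^n=[-1,1]^n$. For a matrix $H$, $H_j$ is its $j$-th column, $H_J$ is the submatrix with columns in $J$, and $\|H\|$ is its operator norm.

Throughout, $\theta$ is a standard Gaussian vector, $z$ is a standard Gaussian scalar, and $G\in\mathbb R^{r\times n}$ has i.i.d. standard Gaussian entries. For a compact set $K$, let $h_K(y)=\max_{x\in K}\langle x,y\rangle$ and $w(K)=\mathbb E\,h_K(\theta)$. For $K\subset\mathbb R^r$, let $v(K)=\mathrm{Vol}(K)^{1/r}$.

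## II. Problem Statement

Consider the channel
$$Y=HX+Z,\qquad H\in\mathbb R^{r\times n},\quad Z\sim\mathcal N(0,I_r),\quad X\in B_\infty^n,$$
where $n\ge r$ and $H$ is known at both ends. Other amplitude limits are absorbed into the columns of $H$. Let $C(H)$ be the capacity.

A *linear precoding scheme with $k$ streams* consists of a matrix $P\in\mathbb R^{n\times k}$ and a random vector $S\in\mathbb R^k$ such that $X=PS\in B_\infty^n$ almost surely. Both may depend on $H$. Its rate is $I(S;Y)$. We consider two suprema of this rate:

1. $C_{\rm ind}(H)$, over all $k$ and all schemes in which $S$ has independent components;
2. $C_k(H)$, over all schemes with $k$ streams and any joint distribution.

Let $C(K)$ denote the capacity of the channel $X+Z$ with $X\in K\subset\mathbb R^r$. Then $C(H)=C(HB_\infty^n)$, and
$$C_k(H)=\sup_{\dim E\le k}C\big(H(E\cap B_\infty^n)\big),$$
where $E$ ranges over subspaces of $\mathbb R^n$. We study the worst-case gaps
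$$\Delta_{\rm ind}(n,r)=\sup_H\,[C(H)-C_{\rm ind}(H)],\qquad \Delta_k(n,r)=\sup_H\,[C(H)-C_k(H)].$$

**Remark 1.** The SVD input of [1, Th. 10] is uniform on a rotated box, which in general is not contained in the constraint box. Once scaled to meet the constraint, it is a scheme of the first kind.

## III. Capacity and Volume

We use three classical facts [12], [13], [22]. For compact convex $K\subset\mathbb R^r$, Urysohn's inequality gives
$$v(K)\lesssim w(K)/r.\tag{1}$$
The volume of a zonotope is
$$\mathrm{Vol}(HB_\infty^n)=2^r\sum_{|J|=r}|\det H_J|.\tag{2}$$
Finally, if $\sum_j\mu_ju_ju_j^T=I_r$ and $\mu_j,a_j>0$, Ball's inequality states that
$$\det\Big(\sum_ja_j\mu_ju_ju_j^T\Big)\ge\prod_ja_j^{\mu_j|u_j|^2}.\tag{3}$$

**Lemma 1.** *(Volume Formula) For every nonempty compact convex $K\subset\mathbb R^r$,*
$$C(K)=\log\mathrm{Vol}(K+B_\infty^r)+O(r)\le r\log\big(1+w(K)/r\big)+O(r).$$

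*Proof:* Take a maximal subset of $K$ with pairwise $\ell_\infty$-distances at least $1$, and let $M$ be its size. Then $M\le\mathrm{Vol}(K+B_\infty^r)\le4^rM$. Conditioning on the point of the subset that is $\ell_\infty$-nearest to the input gives $C(K)\le\log M+\frac r2\log2$.

For the other direction, we use the Ozarow–Wyner argument of [1, Th. 4]. Let $X$ be uniform on the subset, and let $U$ be independent and uniform on $(-\frac12,\frac12)^r$. Then
$$I(X;X+Z)\ge h(X+U)-h(X+U\mid X+Z)\ge\log M-h(U-Z)\ge\log M-O(r).$$
The last inequality of the lemma is (1). ∎

With $\tilde H=[H,\ I_r]$, Lemma 1 gives
$$C(H)=\log\mathrm{Vol}(\tilde HB_\infty^{n+r})+O(r).\tag{4}$$

The next lemma is a regularized form of Lewis' position [14].

**Lemma 2.** *(Lewis Position) Let $H\in\mathbb R^{r\times N}$ have rank $r$, and let $\eta\ge0$. If $\eta=0$, assume that no column is zero. Then there is an invertible $T$ such that $TH$ has columns $\mu_ju_j$ with*
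$$|u_j|\le1,\qquad\mu_j\ge\eta,\qquad\sum_j\mu_ju_ju_j^T=I_r,\qquad\sum_j\mu_j\le r+N\eta.$$
*If $\eta=0$, then $|u_j|=1$, $\mu_j\le1$ and $\sum_j\mu_j=r$.*

*Proof:* Let $T$ maximize $\log|\det T|-\sum_j\mu_j$, where $\mu_j=(|TH_j|^2+\eta^2)^{1/2}$. A maximizer exists because $\sum_j|TH_j|$ is a norm in $T$. Put $u_j=TH_j/\mu_j$. Stationarity under $T\mapsto(I+\epsilon B)T$ for all $B$ gives $\sum_j\mu_ju_ju_j^T=I_r$. Taking traces gives $r=\sum_j(\mu_j-\eta^2/\mu_j)\ge\sum_j\mu_j-N\eta$. For $\eta=0$, we have $|u_j|=1$ by definition, and $\mu_ju_ju_j^T\preceq I_r$ gives $\mu_j\le1$. ∎

**Lemma 3.** *(Gaussian Channel Matrices) With probability at least $1-e^{-r}$, for all $A>0$,*
$$C(AG)\ge\frac r2\log\frac{A^2n^2}r-O(r).$$

*Proof:* Let $\bar d$ be the average of $|\det G_J|$ over $|J|=r$. Each $|\det G_J|$ is distributed as a product of independent chi variables $\chi_1,\dots,\chi_r$. Jensen's inequality gives $\mathbb E(\chi_i^2/i)^{-1/4}\le\mathbb E|z|^{-1/2}<2$, and then $\mathbb E\,\bar d^{-1/2}\le2^r(r!)^{-1/4}$.

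By Markov's inequality, $\bar d\ge(2e)^{-2r}\sqrt{r!}$ with the stated probability. Then (2) and $\binom nr\ge(n/r)^r$ give $v(GB_\infty^n)\gtrsim n/\sqrt r$, and Lemma 1 applies. ∎

## IV. Independent Streams

### A. Upper Bound

**Theorem 1.** *(Upper Bound for Independent Streams) With probability at least $1-e^{-r}$, for all $A\ge1$,*
$$C_{\rm ind}(AG)\le\frac r2\log\Big(A^2\Big(n+\frac{n^2}{r^2}\log(er)\Big)\Big)+O(r).$$

*Proof:* Let $s=\lceil n/r\rceil$ and $\sigma_0=\sqrt r+\sqrt s+\sqrt{2r+2s\log(er)}$. For $|J|=s$, the standard estimate [16] is $\Pr(\|G_J\|>\sqrt r+\sqrt s+t)\le e^{-t^2/2}$. There are at most $(er)^s$ such sets. Hence, with the stated probability, $\|G_J\|\le\sigma_0$ for all of them. Sorting the entries of a vector $x$ by magnitude and cutting them into blocks of size $s$ then gives
$$|Gx|\le\sigma_0\big(|x|+\|x\|_1/\sqrt s\big)\quad\text{for all }x.\tag{5}$$

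Consider any scheme with independent streams, and discard the streams that are constant or have $P_i=0$. The support of $S$ is a product set, so the remaining streams are bounded. After shifting and scaling, the support of each has convex hull $[-1,1]$. The amplitude constraint then forces $\sum_i|P_{ji}|\le1$ for every $j$.

Put $\beta_i=\|P_i\|_1/s$, so that $\sum_i\beta_i\le r$ and $|P_i|^2\le s\beta_i$. By (5), $|GP_i|^2\le\sigma^2(\beta_i+\beta_i^2)$, where
$$1\le\sigma^2:=2s\sigma_0^2\lesssim n+\frac{n^2}{r^2}\log(er).$$
With $V=GP$, we obtain
$$\begin{aligned}
I(S;Y)&\overset{a)}\le\tfrac12\log\det(I+A^2VV^T)\\
&\overset{b)}\le r\log(A\sigma)+\tfrac12\log\det(I+\sigma^{-2}V^TV)\\
&\overset{c)}\le r\log(A\sigma)+\tfrac12\sum_i\log(1+\beta_i+\beta_i^2)\le r\log(A\sigma)+r.
\end{aligned}$$
Here, $a)$ holds because $\mathrm{Cov}(S)\preceq I$, $b)$ because $A\sigma\ge1$, and $c)$ is Hadamard's inequality. ∎

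### B. Lower Bounds

Call a precoder *feasible* if each row has $\ell_1$-norm at most $1$. For a matrix $H$ with $s$ rows, let $D(H)$ be the maximum of $|\det HP|$ over feasible $P$ with $s$ columns. Also let
$$L(H)=\inf_{|\det T|=1}\Big(\frac1s\sum_j|TH_j|\Big)^s.$$
Replacing $H$ by $TH$ multiplies both quantities by $|\det T|$. For any positive numbers $b_j\ge|H_j|$,
$$L(H)\ge\det\Big(\sum_jH_jH_j^T/b_j\Big).\tag{6}$$
Indeed, $|TH_j|\ge\langle(T^TT)^{1/2}H_j,H_j\rangle/b_j$. Summing over $j$ and applying the arithmetic–geometric mean inequality proves (6).

**Lemma 4.** *(Greedy Precoder) There is an absolute constant $c>0$ such that every $H$ with $s$ rows satisfies*
$$D(H)\ge L(H)\prod_{i=1}^sc\sqrt{\log(ei)/i}.$$

*Proof:* We use induction on $s$. For $s=1$, $D(H)=L(H)$. If $H$ has rank less than $s$, then $L(H)=0$. Otherwise, delete the zero columns and assume that $H$ is in the position of Lemma 2 with $\eta=0$. Then $L(H)\le1$.

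Write $\mu(J)=\sum_{j\in J}\mu_j$, and let $\beta$ be the maximum of $|\sum_{j\in J}H_j|$ over sets with $\mu(J)\le2$. We first bound $\beta$ from below. Choose $t\ge0$ with $\Pr(z\ge t)=1/(2s)$, and let $J_\theta=\{j:\langle u_j,\theta\rangle\ge t\}$. Since $\mu_j\le1$, this set splits into at most $\mu(J_\theta)+1$ sets of weight at most $2$. Put
$$x=s\,\mathbb E[z\mathbf 1_{z\ge t}]=\tfrac12\mathbb E[z\mid z\ge t]\gtrsim\sqrt{\log(es)}.$$
Then
$$x=\mathbb E\Big\langle\sum_{j\in J_\theta}H_j,\theta\Big\rangle\le\beta\,\mathbb E\big[(\mu(J_\theta)+1)|\theta|\big]\le\beta\big(x+\tfrac32\sqrt s\big).$$
The last step splits $\theta$ into its components along and orthogonal to each $u_j$. Thus $\beta\gtrsim\sqrt{\log(es)/s}$.

Let $J$ attain $\beta$, and take $P_1=\frac12\mathbf 1_J$. Put $a_j=\frac12$ on $J$ and $a_j=1$ elsewhere. Let the rows of $\Pi$ be an orthonormal basis of $(HP_1)^\perp$, and let $H'=\Pi H\,\mathrm{diag}(a)$. If $P'$ is feasible, then so is $[P_1,\ \mathrm{diag}(a)P']$. Hence $D(H)\ge\frac\beta2D(H')$.

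With $B=\sum_ja_j\mu_ju_ju_j^T\preceq I$, we have
$$L(H')\overset{a)}\ge\det(\Pi B\Pi^T)\overset{b)}\ge\det B\overset{c)}\ge2^{-\mu(J)}\ge\tfrac14.$$
Here, $a)$ is (6) with $b_j=a_j\mu_j$, $b)$ follows from eigenvalue interlacing and $B\preceq I$, and $c)$ is (3). The induction hypothesis for $H'$ completes the proof. ∎

**Theorem 2.** *(Lower Bounds for Independent Streams) For every $H$, independent streams uniform on $[-1,1]$ achieve*

1. *$C(H)-\frac r2\log\frac nr-O(r)$ with $P=I_n$;*
2. *$C(H)-\frac r2\log\frac r{\log(er)}-O(r)$ with a suitable feasible $P\in\mathbb R^{n\times r}$.*

*Proof:* The Zamir–Feder inequality [15] states that the entropy of a linear image of independent variables does not increase when they are replaced by independent Gaussians with the same entropies. For $V=HP$, it gives
$$I(S;VS+Z)\ge\tfrac12\log\det\Big(I+\frac2{\pi e}VV^T\Big)\ge\tfrac12\log\det(I+VV^T)-O(r).\tag{7}$$

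By (2) and the Cauchy–Schwarz and Cauchy–Binet formulas,
$$\mathrm{Vol}(\tilde HB_\infty^{n+r})^2\le4^r\binom{n+r}r\det(I+HH^T).$$
Since $\binom{n+r}r\le(2en/r)^r$, the first claim follows from (4) and (7).

For the second claim, (1) gives $v(\tilde HB_\infty^{n+r})\lesssim L(\tilde H)^{1/r}$. Since $\log(ei)/i$ decreases in $i$, Lemma 4 and (4) give
$$\log D(\tilde H)\ge C(H)-\frac r2\log\frac r{\log(er)}-O(r).$$
Split a maximizing precoder into its first $n$ rows $P$ and its last $r$ rows $P'$, and put $V=HP$. Then
$$D(\tilde H)^2=\det(V+P')^2\le\det(I+VV^T)\det(I+P'^TP')\le2^r\det(I+VV^T).$$
The first inequality is again Cauchy–Binet with Cauchy–Schwarz, and the second uses $\mathrm{tr}(P'^TP')\le r$. Now apply (7). ∎

### C. Gap to the Capacity

**Theorem 3.** *For all $n\ge r$,*
$$\Delta_{\rm ind}(n,r)=\frac r2\log\min\Big\{\frac nr,\frac r{\log(er)}\Big\}+O(r).$$
*With probability at least $1-2e^{-r}$, the matrices $H=AG$ with $A\ge1$ all attain this gap up to $O(r)$.*

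*Proof:* The upper bound is Theorem 2. For the lower bound, subtract Theorem 1 from Lemma 3. ∎

**Remark 2.** On these channels, if $n\le r^2/\log(er)$, no precoding of independent streams improves on $P=I_n$ by more than $O(r)$.

## V. Jointly Distributed Streams

Let $r\le k\le n$, and define
$$\ell=\min\{\log(en/k),\,r\},\qquad\lambda=\log(er/\ell),\qquad\Lambda(x)=1+\frac{\ell\lambda^2}{\log^2x}.$$
Note that $1\le\ell\le r$ and $1\le\lambda\le\log(ek)$.

### A. Upper Bound

**Theorem 4.** *(Upper Bound for $k$ Streams) With probability at least $1-e^{-r}$, for all $A\ge1$,*
$$C_k(AG)\le\frac r2\log\Big(\frac{A^2n^2}r\cdot\frac{\log^2(ek)}{\ell\lambda^2}\Big)+O(r).$$

*Proof:* Put $d=\lceil\log(ek)/\lambda\rceil$ and $\tau=\frac15\sqrt{\ell/r}$. Then $\tau^2\le e^{-\lambda}$, so $k\tau^{2d}\le1$. We will bound
$$F(G)=\frac1n\sup_{\dim E\le k}w\big(G(E\cap B_\infty^n)\big).$$

*Step 1: Splitting the inner product.* Bernstein's inequality gives $|q'(0)|\le d\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $d$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ with total variation at most $d$ such that, for $0\le i\le d$, $\int s^i\,d\nu$ equals $1$ if $i=1$ and $0$ otherwise.

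Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$. Let $M_\rho(g,\theta)$ be the Mehler kernel, that is, the density with respect to $\gamma\otimes\gamma$ of two standard Gaussian vectors with cross-covariance $\rho I$. As an integral operator on $L^2(\gamma)$, it multiplies Hermite polynomials of degree $i$ by $\rho^i$. The kernel $\langle g,\theta\rangle$ is the projection onto degree one. Define
$$\Psi=\frac1\tau\int M_{\tau s}\,d\nu(s),\qquad R(g,\theta)=\Psi(g,\theta)-\langle g,\theta\rangle.$$
With norms taken under $\gamma\otimes\gamma$, we claim that
$$\|\Psi\|_1\le\frac d\tau,\qquad\|R\|_{\rm op}\le d\tau^d,\qquad\|R\|_4\le\frac{2d}\tau e^{\ell/8}.\tag{8}$$
The first bound holds because $M_\rho$ is a probability density. The second holds because the eigenvalue of $R$ on degree $i$ is $0$ for $i\le d$ and $\tau^{i-1}\int s^id\nu$ for $i>d$. For the third, a Gaussian integral gives, for $|\rho|\le\tau$,
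$$\|M_\rho\|_4^4=\big[(1-\rho^2)^3(1-9\rho^2)\big]^{-r/2}\le(1-12\rho^2)^{-r/2}\le e^{\ell/2},$$
while $\|\langle g,\theta\rangle\|_4\le\sqrt{3r}\le e^{\ell/8}/\tau$.

*Step 2: A bound valid for all subspaces.* Let $R_j=R(G_j,\cdot)\in L^2(\gamma)$, let $\mathbf R(\theta)=(R_j(\theta))_{j\le n}$, and let $\Pi_E$ be the orthogonal projection onto $E$. Every $x\in E\cap B_\infty^n$ has $|x|\le\sqrt n$, so
$$\frac1n\langle Gx,\theta\rangle\le\frac1n\sum_j|\Psi(G_j,\theta)|+\frac{|\Pi_E\mathbf R(\theta)|}{\sqrt n}.\tag{9}$$
The quantity $\mathbb E_\theta|\Pi_E\mathbf R|^2/n$ is at most the sum of the $k$ largest eigenvalues of the Gram matrix $(\langle R_i,R_j\rangle/n)_{i,j}$. This matrix has the same nonzero eigenvalues as the operator $\Sigma=\frac1n\sum_jR_j\otimes R_j$. Therefore, for every $E$ of dimension at most $k$,
$$\frac1n\mathbb E_\theta|\Pi_E\mathbf R|^2\le k\|\mathbb E\Sigma\|+\sqrt k\,\|\Sigma-\mathbb E\Sigma\|_{\rm HS}.$$
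The operator $\mathbb E\Sigma$ is the square of the operator $R$. Independence of the columns gives $\mathbb E\|\Sigma-\mathbb E\Sigma\|_{\rm HS}^2\le\|R\|_4^4/n$. Using (8), (9) and $k/n\le e^{1-\ell}$, we get
$$\mathbb EF(G)\le\frac d\tau+\sqrt k\,d\tau^d+\Big(\frac kn\Big)^{1/4}\|R\|_4\le\frac{4d}\tau.$$

*Step 3: Concentration.* The function $F$ is $n^{-1/2}$-Lipschitz in the Frobenius norm. Hence $F(G)\le4d/\tau+\sqrt2\le5d/\tau$ with probability at least $1-e^{-n}$. On this event, Lemma 1 gives
$$C_k(AG)\le r\log\big(1+25And/\sqrt{r\ell}\big)+O(r).$$
Since $And\ge\sqrt{r\ell}$ and $d\le2\log(ek)/\lambda$, the theorem follows. ∎

### B. Lower Bound

We need the following approximation lemma. Its second part is a form of the Carl–Pajor estimate [18].

**Lemma 5.** *(Approximation by a Subspace) Let $K$ be a compact, convex, symmetric subset of a Euclidean space, and let $q\ge1$ be an integer. There is a subspace $F$ of dimension at most $q$ such that $\min_{y\in F}h_K(\xi-y)\le\rho|\xi|$ for all $\xi$, where*

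1. *$\rho\lesssim w(K)/\sqrt q$ in general;*
2. *$\rho\lesssim\sqrt{\log(eN/q)/q}$ if $K$ is the symmetric convex hull of $N\ge q$ points of $B_2$.*

*Proof:* By the minimax theorem, the minimum equals $h_{K\cap F^\perp}(\xi)$. It therefore suffices to have $K\cap F^\perp\subset\rho B_2$. The $M^*$ bound [16, Sec. 9.4] provides a subspace of codimension at most $q$ whose intersection with $K$ has radius $O(w(K)/\sqrt q)$. This is the first claim.

For the second, let $\rho=c_1\sqrt{\log(eN/q)/q}$ with $c_1$ a large constant. We may assume $\rho\le1$. Bellec's bound [17, Prop. 1] gives
$$w(K\cap\rho B_2)\le4\sqrt{\max\{1,\log(8eN\rho^2)\}}.$$
For $c_1$ large enough, the $M^*$ bound applied to $K\cap\rho B_2$ gives a section of radius less than $\rho$. By convexity, the same section of $K$ lies in $\rho B_2$. ∎

**Theorem 5.** *(Lower Bound for $k$ Streams) For every $H$,*
$$C_k(H)\ge C(H)-\frac r2\log\Lambda(ek/\ell)-O(r).$$

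*Proof:* Let $N=n+r$. Apply Lemma 2 to $\tilde H$ with $\eta=r/N$, and put $W=T\tilde H$. Let $U\in\mathbb R^{N\times r}$ have rows $u_j^T$. Then
$$WU=I_r,\qquad\|U\|^2\le\frac Nr,\qquad|Wx|^2\le\sum_j\mu_jx_j^2,\qquad\sum_j\mu_j\le2r.\tag{10}$$
By (1), $v(WB_\infty^N)\lesssim1$. Put $d'=1+\log(k/r)/\lambda$, so that $\Lambda(ek/\ell)=1+\ell/d'^2$. It suffices to find a subspace $E\subset\mathbb R^N$ of dimension at most $k$ with
$$v\big(W(E\cap B_\infty^N)\big)\gtrsim\min\{1,\ d'/\sqrt\ell\}.\tag{11}$$
Indeed, if $E'$ is the projection of $E$ onto the first $n$ coordinates, then
$$\tilde H(E\cap B_\infty^N)\subset H(E'\cap B_\infty^n)+B_\infty^r.$$
Volume ratios are invariant under $T$, so Lemma 1 and (4) then give the theorem.

*Step 0: The case $k<4r$.* Here $d'\lesssim1$. Take $E=\mathrm{range}(U)$, so that $W(E\cap B_\infty^N)=\{y:\|Uy\|_\infty\le1\}$. This set contains $B_2$, so its value of $v$ is at least $2/\sqrt r$.

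Šidák's inequality [19] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With $t_0^2=2\log(eN/r)$, it gives $\Pr(\|U\theta\|_\infty\le t_0)\ge e^{-r}$. The Gaussian density is at most $1$, so also $v\gtrsim1/t_0$. The two estimates give (11).

From now on, let $k\ge4r$, $q=\lfloor k/4\rfloor$ and $t=3\sqrt\ell$. Let $m$ be the largest odd integer not exceeding $\min\{t,\log(k/r)/(10\lambda)\}$, or $m=1$ if there is none. Put $b=t/m$. Then $1\le b\lesssim\max\{1,\sqrt\ell/d'\}$.

*Step 1: A polynomial limiter.* Let $T_m$ be the Chebyshev polynomial. Since $m$ is odd, $T_m(i\sinh u)=\pm i\sinh(mu)$. Thus $\alpha=-T_m(i/m)^{-2}$ lies in $(0,1]$. Define $p$ and $f$ by $p(0)=f(0)=0$ and
$$p'(x)=\frac{1+\alpha T_m(x/t)^2}{1+x^2/b^2},\qquad f'(x)=\min\Big\{p'(x),\frac2{1+x^2/b^2}\Big\}.$$
The numerator of $p'$ vanishes at $x=\pm ib$, so $p$ is an odd polynomial of degree $2m-1$. For $m=1$, $p(x)=x$. Moreover,
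$$f=p\ \text{on }[-t,t],\qquad|f|\le\pi b,\qquad f'(x)\ge\frac1{1+x^2}\ge e^{-x^2}.\tag{12}$$

Write $p(x)=\sum_ip_i(x/t)^i$. The Chebyshev coefficients of $y\mapsto p(ty)$ have modulus at most $2\pi b$, and the coefficients of $T_i$ have absolute sum at most $3^i$. Hence
$$\sum_i|p_i|\le\pi b\,9^m.\tag{13}$$

We apply $p$ and $f$ to vectors entrywise. The aim is to reproduce the output $Wf(U\theta)$ with an input that lies in a fixed subspace and has entries $O(b)$.

*Step 2: Compressing the polynomial.* We construct a subspace $E_1$ of dimension at most $r+q$ such that, whenever $|\theta|\le2\sqrt r$, some $x_1\in E_1$ satisfies
$$Wx_1=Wp(U\theta),\qquad\|x_1-p(U\theta)\|_\infty\lesssim b.\tag{14}$$
For $m=1$, take $E_1=\mathrm{range}(U)$. Otherwise, $10\lambda m\le\log(k/r)$. With $i$ ranging over the odd integers below $2m$, put
$$a(u)=(u^{\otimes i})_i,\qquad\xi=(p_it^{-i}\theta^{\otimes i})_i.$$
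Then $p(U\theta)=B\xi$, where $B$ has rows $a(u_j)^T$. By (13), $|\xi|\le\pi b(9r/\ell)^m\le\pi be^{3\lambda m}$.

Let $K$ be the symmetric convex hull of the $a(u_j)$, so that $h_K(y)=\|By\|_\infty$. On $B_2$ we have $|u^{\otimes i}-u'^{\otimes i}|\le i|u-u'|$. The Sudakov–Fernique inequality [16], applied to each $i$, therefore gives $w(K)\le\sum_ii\sqrt r=m^2\sqrt r$.

Let $L_1=\ker(WB)$, which has codimension at most $r$. Apply the first part of Lemma 5 inside $L_1$ to the projection of $K$, whose width is at most $w(K)$. This gives a subspace $F\subset L_1$. Put $E_1=B(L_1^\perp+F)$.

Keep the $L_1^\perp$-component of $\xi$, replace its $L_1$-component by the best approximation from $F$, and apply $B$. The resulting $x_1$ has the required image under $W$, and
$$\|x_1-p(U\theta)\|_\infty\lesssim m^2\sqrt{r/k}\;be^{3\lambda m}\le b\sqrt{r/k}\;e^{5\lambda m}\le b.$$

*Step 3: Cancelling the peaks.* Let $\varepsilon=p(U\theta)-f(U\theta)$ and $\Pi=I-UW$. Then $\Pi\varepsilon\in\ker W$. We construct a subspace $E_2\subset\ker W$ of dimension at most $q$, and a set $\mathcal G\subset2\sqrt rB_2$ with $\gamma(\mathcal G)\ge\frac12$, such that for each $\theta\in\mathcal G$ some $x_2\in E_2$ satisfies
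$$\|x_2-\Pi\varepsilon\|_\infty\lesssim b.\tag{15}$$

If $\ell=r$, then $\varepsilon=0$ on $\mathcal G=2\sqrt rB_2$, and we take $E_2=\{0\}$. Otherwise, $\ell=\log(en/k)$. For $|x|>t$, (13) and $m\le t$ give
$$|p(x)-f(x)|\le|p(x)|\le\pi b(3|x|/t)^{2t}\le\pi be^{3|x|}.$$
Since $|u_j|\le1$,
$$\mathbb E\varepsilon_j^2\le\pi^2b^2\,\mathbb E\big[e^{6|z|}\mathbf 1_{|z|>t}\big]\lesssim b^2e^{-t^2/4}\le b^2(k/n)^2.$$
By (10), $|\Pi\varepsilon|^2\le2|\varepsilon|^2+2(N/r)\sum_j\mu_j\varepsilon_j^2$. Hence $\mathbb E|\Pi\varepsilon|^2\lesssim b^2k^2/n$. Markov's inequality gives a set $\mathcal G$ as required on which $|\Pi\varepsilon|\lesssim bk/\sqrt n$.

Apply the second part of Lemma 5 inside $\ker W$ to the orthogonal projections of the $N$ coordinate vectors. There $h_K=\|\cdot\|_\infty$. The resulting subspace $E_2$ approximates $\Pi\varepsilon$ with error
$$\lesssim\sqrt{\frac{\log(en/k)}k}\cdot\frac{bk}{\sqrt n}\le b,$$
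which is (15).

*Step 4: Volume.* Let $E=E_1+\mathrm{range}(U)+E_2$. Its dimension is at most $2r+2q\le k$. For $\theta\in\mathcal G$, put $x=x_1-UW\varepsilon-x_2\in E$. Since $f(U\theta)=p(U\theta)-UW\varepsilon-\Pi\varepsilon$, (12), (14) and (15) give $\|x\|_\infty\lesssim b$ and
$$Wx=\Phi(\theta):=\sum_j\mu_jf(\langle u_j,\theta\rangle)u_j.$$
Thus $\Phi(\mathcal G)\subset O(b)\cdot W(E\cap B_\infty^N)$.

The Jacobian matrix of $\Phi$ is $\sum_j\mu_jf'(\langle u_j,\theta\rangle)u_ju_j^T$. It is positive definite, so $\Phi$ is injective. By (3) and (12), its determinant on $\mathcal G$ is at least
$$\exp\Big(-\sum_j\mu_j\langle u_j,\theta\rangle^2\Big)=e^{-|\theta|^2}\ge e^{-4r}.$$
Since $\mathrm{Vol}(\mathcal G)\ge(2\pi)^{r/2}/2\ge1$, we get $v(W(E\cap B_\infty^N))\gtrsim1/b$. This is (11). ∎

### C. Gap to the Capacity

**Theorem 6.** *For all $r\le k\le n$,*
$$\frac r2\log\Lambda(ek)-O(r)\le\Delta_k(n,r)\le\frac r2\log\Lambda(ek/\ell)+O(r).$$
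*With probability at least $1-2e^{-r}$, the matrices $H=AG$ with $A\ge1$ all attain the lower bound. The bounds differ by $O(r)$ if $k\ge\ell^2$, if $k\ge r^2$, or if $\log n\le\sqrt r$. They always differ by at most $r\log\log(er)+O(r)$.*

*Proof:* The upper bound is Theorem 5. Subtracting Theorem 4 from Lemma 3, and using that the gap is nonnegative, gives the lower bound.

The ratio $\Lambda(ek/\ell)/\Lambda(ek)$ is at most $[\log(ek)/\log(ek/\ell)]^2$. This is at most $\log^2(er)$ in general, and at most $4$ if $k\ge\ell^2$. The condition $k\ge r^2$ implies $k\ge\ell^2$, and so does $\log n\le\sqrt r$ when $r\ge3$. For $r\le2$, the general estimate suffices. ∎

Appending zero columns shows that $\Delta_k(n,r)$ is nondecreasing in $n$. Let $\Delta_k(\infty,r)$ be its supremum.

**Corollary 1.** *(Number of Streams)*

1. *If $r\le k\le n\le r^a$ for a fixed $a\ge1$, then, with a constant depending only on $a$,*
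$$\Delta_k(n,r)=\frac r2\log\log\frac{en}k+O_a(r).$$
*Hence a gap of $O(r)$ requires $k$ to be proportional to $n$.*
2. *If $k\ge r^2$, then*
$$\Delta_k(\infty,r)=\frac r2\log\Big(1+\frac r{\log^2(ek)}\Big)+O(r).$$
3. *For every sufficiently large fixed $c_0$, the least $k$ with $\Delta_k(\infty,r)\le c_0r$ is $\exp(\Theta(\sqrt r))$ as $r\to\infty$, with constants depending on $c_0$.*

*Proof:* In the first case, $\lambda$, $\log(ek)$ and $\log(ek/\ell)$ are all comparable to $\log(er)$, and $\ell$ is comparable to $\log(en/k)$, with constants depending on $a$. For the second, take $n\ge ke^r$, so that $\ell=r$ and $\lambda=1$. The third follows from the second and the monotonicity of $\Delta_k$ in $k$. ∎

We finish with the case $k=r$, which is the number of useful streams in SVD precoding. Paouris and Pathak [20] (see also Bizeul [21]) showed that every symmetric convex body in $\mathbb R^r$ has an invertible linear image $K$ with
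$$w(K)\lesssim r\sqrt{\log(er)}\;v(K).\tag{16}$$
Only the next theorem uses this result.

**Theorem 7.** *For all $r$,*
$$\Delta_r(\infty,r)=\frac r2\log\frac r{\log(er)}+O(r).$$

*Proof:* The upper bound is the second part of Theorem 2. For the lower bound, partition $\mathbb R^r$ into finitely many cells $\Omega_j$ such that $\mathbb E|\theta-\mathbb E[\theta\mid\text{cell}]|\le\frac14$. Put $H_j=\mathbb E[\theta\mathbf 1_{\Omega_j}(\theta)]$. For unit vectors $u$,
$$\sum_j|\langle H_j,u\rangle|\ge\sqrt{2/\pi}-\tfrac14\ge\tfrac12.$$
Hence $HB_\infty^n\supset\frac12B_2$ and $v(HB_\infty^n)\ge1/\sqrt r$. Jensen's inequality also gives $\sum_jh_K(H_j)\le w(K)$ for every convex body $K$.

Let $E=\mathrm{range}(P)$ have dimension $r$, and let $K$ be the symmetric convex hull of the rows $\varphi_j$ of $P\in\mathbb R^{n\times r}$. Then $E\cap B_\infty^n=PK^\circ$, where $K^\circ$ is the polar body. After a change of basis in $E$, we may assume (16). By the polar decomposition, some orthogonal matrix $Q$ satisfies
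$$r|\det HP|^{1/r}\le\mathrm{tr}(QHP)=\sum_j\langle Q^T\varphi_j,H_j\rangle\le w(Q^TK)=w(K).$$
Santaló's inequality [22] gives $v(K)v(K^\circ)\lesssim1/r$. Therefore
$$v\big(H(E\cap B_\infty^n)\big)=|\det HP|^{1/r}v(K^\circ)\lesssim\frac{\sqrt{\log(er)}}r.$$

By monotonicity of mixed volumes, $\mathrm{Vol}(M+A^{-1}B_\infty^r)\to\mathrm{Vol}(M)$ as $A\to\infty$, uniformly over compact convex $M\subset HB_\infty^n$. Lemma 1, applied to $AH$ with $A$ large, now gives the claim. ∎

## VI. Conclusion

Under per-antenna amplitude constraints, the worst-case loss of linear precoding per receive antenna is unbounded for any number of independent streams. Joint shaping makes the loss bounded only with many more streams than the rank of the channel: a constant fraction of the antennas for arrays of polynomial size, and $\exp(\Theta(\sqrt r))$ for arrays of unrestricted size.

The constants in the $O(r)$ terms have not been optimized, so the results describe scaling and are not numerical bounds for small arrays. For $k<\ell^2$, which requires $n$ to be exponential in $\sqrt r$, Theorem 6 may leave an uncertainty of order $r\log\log r$. Theorem 7 removes it for $k=r$ and unrestricted $n$. Removing it in the rest of that range remains open.

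## References

[1] A. Dytso, M. Goldenbaum, S. Shamai, and H. V. Poor, "Upper and lower bounds on the capacity of amplitude-constrained MIMO channels," arXiv:1708.09517, 2017.

[2] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, 1999.

[3] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, 1971.

[4] A. Thangaraj, G. Kramer, and G. Böcherer, "Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels," *IEEE Trans. Inf. Theory*, 2017.

[5] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints," arXiv:2111.13179.

[6] L. Li, S. M. Moser, L. Wang, and M. Wigger, "On the capacity of MIMO optical wireless channels," *IEEE Trans. Inf. Theory*, 2020.

[7] S. Haghighatshoar, P. Jung, and G. Caire, "Capacity and degree-of-freedom of OFDM channels with amplitude constraint," arXiv:1605.02495.

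[8] G. Pisier, "Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert," *Ann. Sci. École Norm. Sup.*, 1980.

[9] J. Bourgain and V. D. Milman, "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$," *Invent. Math.*, 1987.

[10] J. Bourgain, "On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant," *Math. Nachr.*, 1984.

[11] S. Iyer, A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff, "An elementary exposition of Pisier's inequality," arXiv:2009.10754.

[12] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[13] K. Ball, "Shadows of convex bodies," *Trans. Amer. Math. Soc.*, 1991.

[14] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[15] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications," *IEEE Trans. Inf. Theory*, 1993.

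[16] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[17] P. C. Bellec, "Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation," arXiv:1705.10696.

[18] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, 1988.

[19] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[20] G. Paouris and R. Pathak, "Optimal mean width and metric entropy estimates for convex bodies," arXiv:2607.29522, 2026.

[21] P. Bizeul, "Optimal $MM^*$ bounds for convex bodies," arXiv:2607.29458, 2026.

[22] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*. Amer. Math. Soc., 2015.
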